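# Robust Extensible Bin Packing with Twelve Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust extensible bin packing under continuous budgeted uncertainty when the bins are identical and the items fall into a fixed number of types, as they do when durations are read off a regression tree. Without uncertainty, or without overtime, such instances can be solved in polynomial time, even if the multiplicities are written in binary. We prove that with both features the problem is NEXP-complete, already for twelve types. Hence, unconditionally, it has neither a polynomial algorithm nor polynomial certificates. Next, we give instances with $m$ items of twelve types in which every optimal packing uses $m^{\delta}$ different bin patterns, for a constant $\delta>0$. Finally, we turn to the usual encoding, in which the items are listed one by one. For every fixed number $d\ge12$ of types, that problem is solvable in polynomial time if and only if $\mathrm E=\mathrm{NE}$, and otherwise it is NP-intermediate.

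## 1. Introduction

Suppose that a hospital assigns surgeries (items) to shifts (bins), paying for every shift that it opens and for all overtime. To estimate the durations, it sorts the patients into a few categories and records a nominal duration and a largest plausible delay for each category. There may be many surgeries, but the optimization model sees only a few different ones. We ask whether this makes it easy to compute an optimal robust schedule.

The model is the robust extensible bin packing problem (REBP) of Goldberg, Poss and Marmor (2025). Item $i\in[m]=\{1,\dots,m\}$ has a nominal size $\bar a_i\geq 0$ and a largest deviation $\hat a_i\geq 0$, and an adversary picks the deviations from
$$
\mathcal U_\Omega=\Big\{a : 0\le a\le \hat a,\ \sum_{i\in[m]}a_i\le\Omega\Big\}.
$$
Opening a bin costs 1, and each unit of load above its capacity $V$ costs $c>0$. We call $(\bar a_i,\hat a_i)$ the *type* of item $i$, and write $d$ for the number of types. Goldberg et al. solve REBP by row-and-column generation and show that the separation problem is weakly NP-hard. In their case study both parameters of a surgery are determined by a leaf of a regression tree, with 12 or 19 leaves. So $d$ is bounded however long the planning horizon is. To our knowledge, the complexity of REBP under this restriction has not been examined.

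Earlier work suggests that the restriction should help. Classical bin packing with binary multiplicities is in NP, and some optimal packing uses at most $2^d$ bin patterns (Eisenbrand and Shmonin, 2006). It is polynomial for fixed $d$ (Goemans and Rothvoss, 2020), and even fixed-parameter tractable (Koana and Kumabe, 2026). Polynomiality carries over to both problems that REBP generalizes: extensible bin packing (Dell'Olmo et al., 1998; Levin, 2022) and robust bin packing with hard capacities (Bougeret et al., 2022). The lower bounds of Jansen et al. (2025, 2026) concern the dependence on a growing $d$. Koutecký and Zink (2020) prove NP-hardness of scheduling with six job types and of cutting stock with eight item types, but there the input lists many different machines or bins. Finally, adding an adversary to a problem typically moves it up a level or two in the polynomial hierarchy (Goerigk et al., 2022; Grüne and Wulf, 2023).

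Our results show that REBP behaves very differently. They hold for identical bins and for every fixed rational value of $cV>1$, which includes the values $1.5$ and $4$ used by Goldberg et al. First, with binary multiplicities, REBP is NEXP-complete for $d=12$, although an instance then consists of only 41 numbers. Second, for $d=12$ the number of patterns in an optimal packing can be forced to grow as a power of $m$. Third, when the items are listed individually and $d\ge12$ is fixed, REBP is in P exactly when $\mathrm E=\mathrm{NE}$, and it is not NP-hard unless $\mathrm P=\mathrm{NP}$. Here E and NE denote deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$, and NEXP denotes nondeterministic time $2^{\mathrm{poly}(\ell)}$.

In our reduction the scheduler writes a computation into the bins, and the adversary checks it by forming subset sums. The main step is to make three groups of bins force one another to hold the powers of three. With these the adversary can inspect digits, and can punish two bins for having the same content. Several ingredients are borrowed. Our way of turning a subset sum into overtime adapts the hardness proof for two-piece convex knapsack of Goldberg et al. Storing many numbers as residues of the convergents of one continued fraction, and recognizing these by a lattice condition, is an idea of Nguyen and Pak (2017). A precedent for NEXP-completeness with a bounded number of input integers is the tiling problem of Gottesman and Irani (2013).

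Section 2 fixes notation and records the tractable cases, whose proofs are in the appendix. Section 3 introduces a problem on subset sums and develops the reductions. Section 4 derives the three results.

## 2. Formulation and Tractable Cases

A *packing* is a partition of the items into $n$ bins $B_1,\dots,B_n$, some of which may be empty. Given rational data and a threshold $\Theta$, we ask whether some packing satisfies
$$
|\{j:B_j\ne\emptyset\}|+c\max_{a\in\mathcal U_\Omega}\sum_{j\in[n]}\Big(\sum_{i\in B_j}(\bar a_i+a_i)-V\Big)_+\le\Theta. \tag{REBP}
$$
The left-hand side is the *cost* of the packing, and the maximum is its *overtime*. In the *compact encoding*, each type is given once, and the multiplicities $m_1,\dots,m_d$ are written in binary. In the *list encoding*, every item is written out. The *pattern* of a bin is the vector in $\mathbb Z_{\ge0}^d$ that counts its items of each type. For a set $S$ of bins, $\bar a(S)$ and $\hat a(S)$ denote sums over the items in those bins.

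**Observation 1.** *The overtime of a packing equals*
$$
\max_S\ \big\{\bar a(S)-V|S|+\min(\Omega,\hat a(S))\big\}, \tag{1}
$$
*where $S$ ranges over all sets of nonempty bins, including $S=\emptyset$. It can be computed in time polynomial in $\prod_{i}(m_i+1)$ and the length of the data.*

*Proof.* Use $\sum_j(y_j)_+=\max_S\sum_{j\in S}y_j$ and exchange the two maxima. The expression in (1) depends only on $|S|$ and the sum of the patterns in $S$. There are at most $(m+1)\prod_i(m_i+1)$ such pairs, and the attainable ones can be listed by adding one bin at a time. ∎

Thus, for fixed $d$, the separation problem is polynomial in $m$, and any remaining difficulty lies in choosing the packing. If $cV\le1$, a single bin is optimal, because merging two bins adds at most $V$ to the overtime. From now on we fix a rational $\kappa>1$, and all our hard instances have $c=\kappa/V$.

**Proposition 1.** *Let $d$ be fixed.*

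1. *If $\Omega=0$, or if overtime is forbidden, the compactly encoded problem is solvable in polynomial time. Every feasible instance then has an optimal packing whose nonempty bins have at most $2^{d+1}$ distinct patterns.*
2. *For REBP in the list encoding, a packing whose cost exceeds the optimum by at most $cV$ can be found in polynomial time.*

*Proof.* See Appendix A. ∎

## 3. Subset-Sum Avoidance

We call a polynomial-time many-one reduction *linear* if the length of its output is linear in the length of its input. Linear reductions compose.

An instance of *subset-sum avoidance* consists of integers $\nu,R\ge1$, $0\le X\le\nu R$, $\Lambda\ge0$ and $t$, and of $h$ pairs of integers $(g_i,\mu_i)$ with $\mu_i\ge0$. We call $h$ its *rank*. Write $x(S)=\sum_{j\in S}x_j$. A *solution* is a vector $x\in\{0,\dots,R\}^\nu$ with $x([\nu])=X$ such that
$$
x(S)+\Lambda|S|+\sum_{i\in[h]}g_ik_i\ne t\qquad\text{for all }S\subseteq[\nu]\text{ and all integers }0\le k_i\le\mu_i. \tag{SSA}
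$$
The question is whether a solution exists. By the classical aggregation of equations, the single forbidden equation can stand for a whole system.

**Observation 2.** *Let $E_0=0,\dots,E_e=0$ be a fixed number of linear equations with integer coefficients in $x(S)$, $|S|$ and $h$ integer variables $0\le k_i\le\mu_i$. Suppose that $x(S)$ occurs only in $E_0$, with coefficient 1, and that all coefficients of $|S|$ are nonnegative. Then the requirement that the system be unsatisfiable for every $S$ has the form (SSA), with rank $h$. For fixed $h$, the encoding length grows linearly.*

*Proof.* Let the integer $G$ exceed every $|E_i|$ over the ranges of the variables. Then $\sum_iG^iE_i=0$ forces $G\mid E_0$ and hence $E_0=0$, and then in the same way $E_1=\dots=E_e=0$. ∎

### 3.1. Reduction to Bin Packing

**Lemma 1.** *For fixed $h$, (SSA) of rank $h$ reduces linearly to compactly encoded REBP with at most $h+2$ types, $c=\kappa/V$ and $n=m$.*

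*Proof.* Replacing $k_i$ by $\mu_i-k_i$ where necessary, and dropping pairs with $\mu_i=0$, we may assume that $g_i\ge0$ and $\mu_i\ge1$. Let $W=X+\Lambda\nu+\sum_ig_i\mu_i$. For every $x$, the left-hand side of (SSA) lies in $[0,W]$ and attains both endpoints. So the answer is immediate unless $0<t<W$, which we now assume.

Let $\nu^*=\nu+\sum_i\mu_i$ and $M=\lceil2\kappa^2/(\kappa-1)\rceil RW$. Every item receives a *length* $\lambda$ and a *weight* $w$, and has $\bar a=M\lambda-w$ and $\hat a=2w$.

| Type | Length | Weight | Multiplicity |
|---|---|---|---|
| blank | $1$ | $\Lambda$ | $\nu R-X$ |
| marked | $1$ | $\Lambda+R$ | $X$ |
| long, $i\in[h]$ | $R$ | $Rg_i$ | $\mu_i$ |

The total length is $R\nu^*$ and the total weight is $RW$. Set
$$
V=MR,\qquad\Omega=2Rt,\qquad c=\kappa/V,\qquad\Theta=\nu^*+c(Rt-1).
$$
The choice of $M$ gives $M>2RW$ and $cRW<\tfrac12\min(1,\kappa-1)$. In particular all nominal sizes are positive. Also $\Theta<\nu^*+cRW$, $\nu^*\le m$ and $0<\Omega<\sum_i\hat a_i$. The value of a set $S$ in (1) is
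$$
M\big(\lambda(S)-R|S|\big)+\big(Rt-|w(S)-Rt|\big), \tag{2}
$$
and the second summand is at least $-RW$.

Consider a packing of cost at most $\Theta$, with $k$ nonempty bins. Since $\Theta<\nu^*+1$, we have $k\le\nu^*$. If $k<\nu^*$, taking all nonempty bins as $S$ shows that the cost is at least
$$
k+\kappa(\nu^*-k)-cRW\ \ge\ \nu^*+(\kappa-1)-cRW\ >\ \Theta.
$$
So $k=\nu^*$, and the overtime is at most $Rt-1$. A bin of length greater than $R$ would by itself give overtime at least $M-RW>Rt$. Hence every nonempty bin has length exactly $R$.

In a packing with this property, each long item is alone, and the other $\nu$ bins hold $R$ items each. If the $j$th of these contains $x_j$ marked items, its weight is $R(\Lambda+x_j)$. The vectors $x$ that arise are precisely those in $\{0,\dots,R\}^\nu$ with sum $X$. The first summand of (2) vanishes, and $w(S)/R$ ranges over the left-hand sides of (SSA). Therefore the overtime is at most $Rt-1$ if and only if $x$ is a solution. ∎

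### 3.2. Linear Tests

It is more convenient to work with vectors and inequalities. A *test system* consists of integers $\nu,R\ge1$, a vector $\mathbf X\in\{0,\dots,\nu R\}^D$, and a list of tests. A *test* is a nonempty system of linear inequalities with integer coefficients in $(s,v)\in\mathbb Z\times\mathbb Z^D$. A *solution* is a family of vectors $v^1,\dots,v^\nu\in\{0,\dots,R\}^D$, called *members*, that has sum $\mathbf X$ and in which no $S\subseteq[\nu]$ triggers a test. Here $S$ *triggers* a test if $(|S|,v(S))$ satisfies it, where $v(S)=\sum_{j\in S}v^j$. The *width* of the system is $D$ plus the total number of inequalities.

**Lemma 2.** *Solvability of test systems of any fixed width reduces linearly to (SSA) of some fixed rank. The solutions correspond entry by entry, through an injective map from vectors to integers.*

*Proof.* Let $Q=\nu R+1$, and identify each integer in $[0,Q^D)$ with the vector of its $D$ digits in base $Q$. The new instance has $\nu$ entries in $\{0,\dots,Q^D-1\}$, and their prescribed sum is the integer with digits $\mathbf X$. For each $i\in[D]$, add the test "$s=1$ and $v_i\ge R+1$".

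Introduce variables $u\in\{0,\dots,Q-1\}^D$ and $s'\in\{0,\dots,\nu\}$, and a binary variable $y_\tau$ for each test $\tau$. Impose
$$
x(S)-\sum_iQ^{i-1}u_i=0,\qquad |S|-s'=0,\qquad\sum_\tau y_\tau=1 .
$$
For each inequality $f(s,v)\le0$ of each test $\tau$, also impose $f(s',u)+e_f=G(1-y_\tau)$. Here $G$ is an integer bound on all $|f(s',u)|$, and $e_f\in\{0,\dots,2G\}$ is a new variable. These equations are satisfiable if and only if $x(S)<Q^D$ and the pair formed by $|S|$ and the digits of $x(S)$ satisfies some test. Apply Observation 2.

In a solution of the new instance, the added tests force every digit of every entry to be at most $R$. For any entries with this property no subset sum has a carry, so the digit vector of $x(S)$ is $v(S)$. The two notions of solution therefore coincide. ∎

### 3.3. Encoding a Computation

The adversary will need the powers of three, and there are too many of them to be supplied as item types. The next lemma makes the scheduler supply them. Subscripts $\rho$ are read modulo 3.

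**Lemma 3.** *Let $A_1,A_2,A_3$ be multisets, each consisting of $N$ nonnegative integers with sum $(3^N-1)/2$. All three equal $\{1,3,\dots,3^{N-1}\}$ if and only if the following hold for every $\rho$ and every $b\in A_{\rho+1}\cup\{3^N\}$:*

*(a) no submultiset of $A_\rho$ has its sum in $[b/6,\,b/3)$;*

*(b) no element of $A_\rho$ lies in $(b/3,\,b)$.*

*Proof.* The powers of three clearly satisfy (b). They satisfy (a) because, for $i\ge1$, a sum of distinct powers that is below $3^{i-1}$ is at most $(3^{i-1}-1)/2$, and for $b=1$ the interval contains no integer.

Conversely, assume (a) and (b). Suppose that $1\le i\le N$ and that every $A_\rho$ contains $3^i,\dots,3^{N-1}$, which is vacuous for $i=N$. Then we may use $b=3^i$. The remaining elements of $A_\rho$ have sum $(b-1)/2\ge b/3$. If all of them were below $b/6$, then on adding them one at a time, the first partial sum to reach $b/6$ would violate (a). So one of them is at least $b/6$, and by (a) it is at least $b/3$. It is smaller than $b$, so by (b) it equals $b/3=3^{i-1}$. Downward induction on $i$ identifies all $N$ elements. ∎

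For $0\le i<2^N$, let $\langle i\rangle$ be the integer whose ternary digits are the binary digits of $i$. This is an increasing bijection onto the set $C$ of subset sums of $\{1,3,\dots,3^{N-1}\}$. The second property below is the familiar fact that $C$ contains no three-term progression (Erdős and Turán, 1936).

**Observation 3.**

1. *An integer $u\in[0,3^N)$ lies outside $C$ if and only if $u=r_1+2r_2$ for some $r_1,r_2\in C$ with $r_1+r_2\in C$ and $r_2\ge1$.*
2. *For $u,u'\in C$, we have $u+u'=2r$ for some $r\in C$ if and only if $u=u'$.*
3. *We have $2(\langle i'\rangle-\langle i\rangle)-1\in\{1,3,\dots,3^{N-1}\}$ if and only if $i'=i+1$.*

*Proof.* Adding two elements of $C$ causes no carries. This gives part 2. It also shows that $r_1+r_2\in C$ exactly when $r_1$ and $r_2$ have no nonzero digit in a common position. In that case $r_1$ marks the ones and $r_2$ marks the twos of $r_1+2r_2$, which gives part 1.

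For part 3, write $(3^k+1)/2=3^k-3^{k-1}-\dots-1$. Ternary expansions with digits in $\{-1,0,1\}$ are unique. So $\langle i'\rangle-\langle i\rangle$ equals this number exactly when the binary expansion of $i$ ends in $01^k$, that of $i'$ ends in $10^k$, and their higher digits agree. ∎

**Lemma 4.** *Every $L\in\mathrm{NE}$ reduces linearly to solvability of test systems whose width is bounded in terms of $L$ alone. For a word of length $\ell$, every solution has at least $4^{\ell+1}$ distinct members.*

*Proof.* We start from the standard computation table (Papadimitriou, 1994, Chapter 8). Let $I<2^{\ell+1}$ be the integer whose binary expansion is 1 followed by the input word. Since $L\in\mathrm{NE}$, there are an integer constant $\gamma\ge3$ and a deterministic one-tape machine with the following properties, where $N=\gamma(\ell+1)$. The machine starts on cell 1 of a tape holding $1^I$ followed by an arbitrary string over two further letters. It never moves left of cell 1, and it accepts or rejects within $2^N-4$ steps. It accepts for some such string if and only if the word is in $L$.

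Record the content of cell $i$ at time $j$, together with the state if the head is there, as a symbol $f(i,j)$ from a fixed alphabet $\mathcal A=\{1,\dots,|\mathcal A|\}$. Halting configurations are repeated. The word is in $L$ if and only if there is a table $f:\{0,\dots,2^N-1\}^2\to\mathcal A$ such that:

* **(C1)** Columns $0$ and $2^N-1$ hold a border symbol, row 0 is a starting configuration, and the rejecting state never occurs.
* **(C2)** $f(i,j+1)=F\big(f(i-1,j),f(i,j),f(i+1,j)\big)$ for $0<i<2^N-1$ and $0\le j<2^N-1$, where $F$ is a fixed function determined by the machine.

Condition (C1) just excludes certain symbols from each of a fixed number of rectangles of the table.

*Members and coordinates.* There will be eight classes of members: three *rulers* with $N$ members each, four *sheets* with $4^N$ members each, and one *spare* member. So $\nu=3N+4^{N+1}+1$. There are $D=23$ coordinates:

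* a *counter* for each class, whose prescribed total is the size of that class;
* a coordinate $r_\rho$ for each ruler $\rho$, with total $(3^N-1)/2$;
* coordinates $\mathrm{col}_k,\mathrm{row}_k,\mathrm{sym}_k$ for each sheet $k$, each with total $R=|\mathcal A|\cdot12^N$.

*Tests.* Each of (T1)–(T7) below is a disjunction of a bounded number of linear systems in $(|S|,v(S))$, and so stands for a bounded number of tests. Coordinate names refer to $v(S)$. Along the way we deduce the structure of any solution.

**(T1)** $|S|=1$, and one of the following holds: the counters do not sum to 1; some $r_\rho$ is positive while the counter of ruler $\rho$ is 0; or a coordinate of sheet $k$ is positive while the counters of sheet $k$ and of the spare are both 0.

Thus each member belongs to exactly one class, the classes have the stated sizes, and the counters of $v(S)$ tell how many members of each class lie in $S$. All further tests require the spare counter to be 0. The coordinates of a class are then sums over the members of that class in $S$. In particular, a test can read a single member of a class by requiring the corresponding counter to be 1.

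**(T2)** $S$ exhibits a violation of (a) or (b) of Lemma 3, where $A_\rho$ is the multiset of values in ruler $\rho$. For example, (a) with $b\in A_{\rho+1}$ gives the test that the counter of ruler $\rho+1$ is 1 and $3r_\rho<r_{\rho+1}\le6r_\rho$.

By Lemma 3, each ruler holds $1,3,\dots,3^{N-1}$. As the ruler members in $S$ vary, $(r_1,r_2,r_3)$ ranges over $C^3$. If the counter of ruler $\rho$ is required to be 1, then $r_\rho$ ranges over those powers of three.

**(T3)** $S$ has exactly one member of sheet $k$, and some $u\in\{\mathrm{col}_k,\mathrm{row}_k\}$ satisfies either $u\ge3^N$ or the system $u=r_1+2r_2$, $r_1+r_2=r_3$, $r_2\ge1$.

**(T4)** $S$ has exactly two members of sheet $k$, and $(\mathrm{col}_k,\mathrm{row}_k)=(2r_1,2r_2)$.

By parts 1 and 2 of Observation 3, avoiding these tests means that the members of each sheet have distinct positions $(\mathrm{col}_k,\mathrm{row}_k)\in C\times C$. A sheet has $4^N=|C\times C|$ members, so every position occurs exactly once. Sheet $k$ therefore defines a table $f_k$, whose entry $(i,j)$ is the value of $\mathrm{sym}_k$ at position $(\langle i\rangle,\langle j\rangle)$.

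**(T5)** For some $k>1$, $S$ has exactly one member of sheet 1 and one of sheet $k$, with equal positions and different symbols.

**(T6)** $S$ has exactly one member of sheet 1, and its symbol is outside $\mathcal A$ or is excluded at its position by (C1). This is expressible because $\langle\cdot\rangle$ is increasing, so that a rectangle is described by four inequalities.

**(T7)** $S$ has exactly one member of each ruler and of each sheet, and
$$
\begin{gathered}
\mathrm{row}_1=\mathrm{row}_2=\mathrm{row}_3,\qquad \mathrm{col}_4=\mathrm{col}_2,\qquad \mathrm{sym}_4\ne F(\mathrm{sym}_1,\mathrm{sym}_2,\mathrm{sym}_3),\\
2(\mathrm{col}_2-\mathrm{col}_1)-1=r_1,\qquad 2(\mathrm{col}_3-\mathrm{col}_2)-1=r_2,\qquad 2(\mathrm{row}_4-\mathrm{row}_2)-1=r_3 .
\end{gathered}
$$
Here we use one test for each offending quadruple in $\mathcal A^4$.

Avoiding (T5) means that $f_1=\dots=f_4$. Avoiding (T6) means that this table takes values in $\mathcal A$ and satisfies (C1). By part 3 of Observation 3, avoiding (T7) means that it satisfies (C2). So a solution exists only if the word is in $L$, and every solution has at least $4^N\ge4^{\ell+1}$ distinct members.

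Conversely, given a valid table, take three rulers of powers of three and four copies of the table. The members of a sheet sum to at most $R$ in each of its coordinates, and we give the difference to the spare member. This family has the prescribed total and, by the equivalences above, triggers no test.

The system is described by a bounded number of integers with $O(N)=O(\ell+1)$ bits each, all computable in polynomial time. ∎

### 3.4. Reducing the Rank to Ten

The rank produced by Lemmas 4 and 2 is a large constant that depends on $L$. To lower it, we make the scheduler supply the coefficients $g_i$ as well, storing them in a continued fraction in the manner of Nguyen and Pak (2017). We use the following form of the Hirzebruch–Jung description of a planar lattice cone (see Fulton, 1993, Section 2.6), and include a proof for completeness.

**Lemma 5.** *Let $r\ge2$, and let $b_1,\dots,b_{r-1}\ge2$ be integers. Define $(\xi_0,\zeta_0)=(0,-1)$, $(\xi_1,\zeta_1)=(1,0)$ and*
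$$
(\xi_{j+1},\zeta_{j+1})=b_j(\xi_j,\zeta_j)-(\xi_{j-1},\zeta_{j-1}),
$$
*and put $q=\xi_r$ and $p=\zeta_r$. Say that an integer $x$ **splits** if $x=x'+x''$ for positive integers $x',x''$ with $(px'\bmod q)+(px''\bmod q)<q$. Then $(\xi_j)$ is strictly increasing, $0<p<q$, and the integers in $[0,q)$ that do not split are exactly $\xi_0,\dots,\xi_{r-1}$.*

*Proof.* The recurrence preserves $\xi_j\zeta_{j+1}-\xi_{j+1}\zeta_j=1$. The numbers $\eta_j=p\xi_j-q\zeta_j$ obey the same recurrence, with $\eta_0=q$, $\eta_1=p$, $\eta_{r-1}=1$ and $\eta_r=0$. As $b_j\ge2$, forward induction shows that $(\xi_j)$ strictly increases, and backward induction shows that $(\eta_j)$ strictly decreases.

Let $P_j=(\xi_j,\eta_j)$. By the determinant identity, each pair $P_j,P_{j+1}$ is a basis of the lattice $\{(x,y)\in\mathbb Z^2:y\equiv px\pmod q\}$. The cones spanned by these pairs cover the nonnegative quadrant, because $P_0=(0,q)$ and $P_r=(q,0)$. For $0<x<q$, let $P(x)=(x,\,px\bmod q)$. Both coordinates of $P(x)$ are below $q$, so it is a sum of vectors from $P_1,\dots,P_{r-1}$. Moreover, $x$ splits if and only if $P(x)=P(x')+P(x'')$ for some $x',x''\ge1$.

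If $x$ is not one of the $\xi_j$, that sum has at least two terms, and separating one of them shows that $x$ splits. Conversely, suppose that $P_j=P(x')+P(x'')$ with $0<j<r$. Some $P_i$ is componentwise at most $P(x')$, so $\xi_i<\xi_j$ and $\eta_i\le\eta_j$. This contradicts monotonicity. Finally, $\xi_0=0$ does not split. ∎

**Lemma 6.** *For fixed $h\geq1$, (SSA) of rank $h$ reduces linearly to (SSA) of rank 10. Up to order, the new solutions are the old solutions extended by a fixed multiset of further entries.*

*Proof.* Let $\nu^*=\nu+\sum_i\mu_i$ and
$$
K=1+R\Big(\nu(R+\Lambda)+\sum_i|g_i|\mu_i+|t|\Big).
$$
Then $R$ is invertible modulo $K$, and the two sides of (SSA) are equal if and only if they are congruent modulo $K$.

*The sequence.* Apply Lemma 5 with $r=R+2h$ and $b_1=\dots=b_{R-1}=2$, so that $(\xi_j,\zeta_j)=(j,j-1)$ for $j\le R$. The other $2h$ coefficients are taken from $[\nu^*+2,\ \nu^*+K+1]$, which contains every residue modulo $K$. For $i=1,\dots,h$ in turn, suppose that $\xi_{R+2i-2}\equiv\pm R\pmod K$. Since this number is invertible, we can choose $b_{R+2i-2}$ so that
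$$
\pi_i:=\xi_{R+2i-1}\equiv g_i-\Lambda\pmod K. \tag{3}
$$
Then choose $b_{R+2i-1}\equiv0\pmod K$. This gives $\xi_{R+2i}\equiv-\xi_{R+2i-2}$, and the construction continues. Since these coefficients are large,
$$
\xi_{j+1}>\nu^*\xi_j\qquad(R\le j<r). \tag{4}
$$
The numbers $p$, $q$ and $\pi_i$ are obtained by $2h$ steps of the recurrence starting at index $R$. So they have linear length and are computable in polynomial time.

*The new instance.* It has $\nu^*$ entries in $\{0,\dots,q-1\}$, with prescribed sum $X^*=X+\sum_i\mu_i\pi_i$. Let $t_0=t\bmod K$ and $G=q^2+\nu^*(q+\Lambda)$. The ten variables are $\sigma\in\{0,1\}$ and
$$
u_1,u_2,y_1,y_2,z_1,z_2,e_1,e_2,J\in\{0,\dots,G+1\}.
$$
We apply Observation 2 to the system
$$
x(S)+\Lambda|S|=\sigma(\Lambda+2)+u_1+u_2+(1-\sigma)t_0+KJ, \tag{5}
$$
$$
|S|+J+e_1=1+(1-\sigma)G, \tag{6}
$$
$$
u_1+u_2+q(y_1+y_2)+e_2=\sigma(q^2-1), \tag{7}
$$
$$
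p(u_i+\sigma)=qz_i+y_i\qquad(i=1,2). \tag{8}
$$

Suppose that $\sigma=0$. Then (7) and (8) hold exactly when $e_2$ and all $u_i,y_i,z_i$ are zero. Equation (5) can then be satisfied exactly when $x(S)+\Lambda|S|\equiv t\pmod K$. In that case $|S|+J\le\nu^*(q+\Lambda)\le G$, so (6) can be satisfied too.

Suppose that $\sigma=1$. Equation (5) rules out $S=\emptyset$, so (6) gives $|S|=1$ and $J=e_1=0$. Now (5) reads $x(S)=(u_1+1)+(u_2+1)$. Equation (7) gives $y_1+y_2<q$, and then (8) gives $y_i=p(u_i+1)\bmod q$. Thus the single entry in $S$ splits. Conversely, an entry that splits yields admissible values of all the variables, with $e_2\ge0$ because $u_1+u_2\le q-1$ and $y_1+y_2\le q-1$.

Hence a vector with sum $X^*$ solves the new instance if and only if

* (i) all its entries belong to $\{\xi_0,\dots,\xi_{r-1}\}$, and
* (ii) $x(S)+\Lambda|S|\not\equiv t\pmod K$ for every $S$.

*Equivalence.* Two vectors that satisfy (i) and have the same sum contain each $\xi_j$ with $j>R$ equally often. Otherwise, take the largest $j>R$ at which they differ and cancel common entries. One side is then at least $\xi_j$ and the other is at most $\nu^*\xi_{j-1}$, contrary to (4).

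One way to obtain the sum $X^*$ is to take $\mu_i$ copies of each $\pi_i$, together with $\nu$ entries in $\{0,\dots,R\}$ that sum to $X$. By the previous paragraph, every vector with sum $X^*$ that satisfies (i) has this form. By (3), each copy of $\pi_i$ in $S$ contributes $g_i$ to $x(S)+\Lambda|S|$ modulo $K$. So (ii) holds exactly when the other $\nu$ entries solve the original instance. ∎

## 4. Complexity with Twelve Item Types

Composing Lemmas 4, 2, 6 and 1, in this order, gives the following.

**Proposition 2.** *Every $L\in\mathrm{NE}$ reduces linearly to compactly encoded REBP with at most twelve types, $c=\kappa/V$ and $n=m$. In particular, a word of length $\ell$ yields $m\le2^{\beta(\ell+1)}$ items, where $\beta$ depends only on $L$ and $\kappa$.*

Throughout this section $d\ge12$ is fixed, and $\mathrm{REBP}_d$ denotes the problem with at most $d$ types. All statements hold both for arbitrary $c$ and under the restriction $c=\kappa/V$.

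### 4.1. The Compact Encoding

**Theorem 1.** *Compactly encoded $\mathrm{REBP}_d$ is NEXP-complete, and so it is not in NP. Moreover, there is a $\delta>0$ such that no algorithm solves it in time $m^\delta$ times a polynomial in the encoding length.*

*Proof.* The product $\prod_i(m_i+1)$ is at most exponential in the encoding length. So we can guess a packing and evaluate it by Observation 1 in exponential time. Every language in NEXP reduces by padding to one in NE, and Proposition 2 gives hardness. The nondeterministic time hierarchy theorem (Cook, 1973) implies $\mathrm{NP}\ne\mathrm{NEXP}$, so the problem is not in NP.

By the deterministic time hierarchy theorem, some $L\in\mathrm E$ cannot be decided in time $O(2^\ell)$. Apply Proposition 2 to it, and let $\delta=1/(2\beta)$. An algorithm as in the statement would decide $L$ in time $2^{\ell/2}\mathrm{poly}(\ell)$, a contradiction. ∎

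The same construction shows that the bound on the number of patterns in Proposition 1 has no counterpart for REBP.

**Theorem 2.** *There are a $\delta>0$ and instances with at most twelve types and arbitrarily large $m$ in which every optimal packing has at least $m^\delta$ distinct patterns.*

*Proof.* Apply the reductions to the language of all words. By Lemmas 4, 2 and 6, a word of length $\ell$ yields a solvable instance of rank 10 in which every solution has at least $4^{\ell+1}$ distinct entries. The most balanced vector with the prescribed sum has at most two distinct entries, so it is not a solution. Hence the immediate case in the proof of Lemma 1, where all vectors or none are solutions, does not arise.

An optimal packing has cost at most $\Theta$. By the proof of Lemma 1, the numbers of marked items in its bins without a long item form a solution. So it has at least $4^{\ell+1}\ge m^{2/\beta}$ distinct patterns, and in particular $m\ge4^{\ell+1}$. ∎

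### 4.2. The List Encoding

We use two published results. Given $\phi\in\mathbb Q^k$ and a positive integer $H$, the algorithm of Frank and Tardos (1987) finds in polynomial time a vector $\phi'\in\mathbb Z^k$ with $\|\phi'\|_\infty\le2^{4k^3}H^{k(k+2)}$, such that $\phi\cdot b$ and $\phi'\cdot b$ have the same sign for all $b\in\mathbb Z^k$ with $\|b\|_1<H$. Berman (1978) proved that if a language over a one-letter alphabet is NP-hard under many-one reductions, then $\mathrm P=\mathrm{NP}$. The link between such languages and the question whether $\mathrm E=\mathrm{NE}$ goes back to Book (1974).

**Theorem 3.** *In the list encoding:*

1. *$\mathrm{REBP}_d$ is in NP.*
2. *$\mathrm{REBP}_d$ is in P if and only if $\mathrm E=\mathrm{NE}$.*
3. *$\mathrm{REBP}_d$ is not NP-hard under many-one reductions, unless $\mathrm P=\mathrm{NP}$.*

*Consequently, if $\mathrm E\ne\mathrm{NE}$, then $\mathrm{REBP}_d$ is NP-intermediate.*

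*Proof.* Part 1 follows from Observation 1, as $\prod_i(m_i+1)\le(m+1)^d$.

Suppose that the problem is in P, and let $L\in\mathrm{NE}$. The instance given by Proposition 2 can be written out item by item, and then solved, in time $2^{O(\ell)}$. So $L\in\mathrm E$.

For the remaining claims we compress the instance. Regard $\bar a$ and $\hat a$ as vectors indexed by the types, and let
$$
\phi=(c\bar a,\ c\hat a,\ cV,\ c\Omega,\ \Theta,\ 1)\in\mathbb Q^{2d+4}.
$$
By (1), a packing with $k$ nonempty bins has cost at most $\Theta$ if and only if, for every set $S$ of these bins, with pattern sum $z$, at least one of the numbers
$$
k+c\bar a\cdot z-cV|S|+c\Omega-\Theta,\qquad k+c\bar a\cdot z-cV|S|+c\hat a\cdot z-\Theta \tag{9}
$$
is nonpositive. Both have the form $\phi\cdot b$ for an integer vector $b$ with $\|b\|_1\le4m+1$. Compute $\phi'$ with $H=4m+2$. The answer is then determined by the tuple
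$$
(m_1,\dots,m_d,\ \min(n,m),\ \phi'),
$$
which has $O(\log(m+1))$ bits.

Let $L_d$ be the language of tuples for which some packing satisfies the condition on (9), with $\phi'$ in place of $\phi$. Guessing the packing and listing the attainable pairs $(|S|,z)$ shows that $L_d\in\mathrm{NE}$. If $\mathrm E=\mathrm{NE}$, our tuple can therefore be decided in time polynomial in $m$. This completes part 2.

The tuple can also be coded as one integer and written in unary in polynomial time. This reduces $\mathrm{REBP}_d$ to a language over one letter, and Berman's theorem gives part 3. The last assertion follows because $\mathrm P=\mathrm{NP}$ implies $\mathrm E=\mathrm{NE}$ by padding. ∎

**Remark 1.** Our lower bounds concern exact optimization on specially constructed instances with very many items. They do not say that the weekly instances of the case study of Goldberg et al. are hard. By Proposition 1, the difficulty in the list encoding disappears once an additive error of $cV$ is accepted.

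## 5. Conclusion

A bounded number of item types makes bin packing tractable, and it still does so if either overtime or the uncertainty set $\mathcal U_\Omega$ is added. We have shown that when both are added, twelve types suffice to simulate any nondeterministic exponential-time computation. The compact problem is NEXP-complete, optimal packings may need polynomially many patterns, and the problem with listed items is NP-intermediate unless $\mathrm E=\mathrm{NE}$. We do not claim that twelve is the smallest number of types with these properties, and we leave the cases $2\le d\le11$ open.

## Appendix A. Proof of Proposition 1

Index $\bar a$ and $\hat a$ by the types, let $\mathbf m=(m_1,\dots,m_d)$, and scale so that all sizes, $V$ and $\Omega$ are integers.

**Part 1.** Goemans and Rothvoss (2020) show that, given rational polytopes $P$ and $Q$ in fixed dimension, one can decide in polynomial time whether $Q$ contains a sum of integer points of $P$, with repetitions allowed. For $\Omega=0$, take
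$$
P=\{(z,\alpha,1):0\le z\le\mathbf m,\ (\bar a\cdot z-V)_+\le\alpha\le\bar a\cdot\mathbf m\},
$$
$$
Q=\{(\mathbf m,\alpha,k):\alpha\ge0,\ 0\le k\le n,\ k+c\alpha\le\Theta\}.
$$
If overtime is forbidden, a pattern $z$ is allowed exactly when $(\bar a+\hat a)\cdot z\le V$ or $\bar a\cdot z+\Omega\le V$. In $P$, replace $\alpha$ by a binary coordinate that selects one of the two inequalities through big-$M$ constraints. Then take $Q=\{\mathbf m\}\times[0,n]\times[0,\min(n,\Theta)]$.

For the number of patterns we use the parity argument of Eisenbrand and Shmonin (2006). Choose an optimal packing that minimizes the sum of the squared norms of its patterns. Suppose that two nonempty bins have distinct patterns that agree modulo 2 and, if overtime is forbidden, satisfy the same one of the two inequalities. Replacing both patterns by their midpoint preserves feasibility and, by convexity, does not raise the cost. It lowers the sum of squares, which is a contradiction. So there are at most $2^{d+1}$ patterns.

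**Part 2.** We dualize the budget, as in Bertsimas and Sim (2003). For the nonempty bins of a packing, let $u_j=\hat a(B_j)$ and $s_j=V-\bar a(B_j)\le V$. By (1), the overtime $\Phi$ is the maximum of $\min(\Omega,u\cdot y)-s\cdot y$ over binary vectors $y$. Let $\Phi'$ be the maximum over $0\le y\le1$.

Fixing $u\cdot y$ at its optimal value leaves a linear program over the cube with one equation, so some maximizer has at most one fractional coordinate. Rounding that coordinate up loses at most $V$. Thus $\Phi\le\Phi'\le\Phi+V$. By the minimax theorem,
$$
\Phi'=\min_{0\le\lambda\le1}\Big\{\lambda\Omega+\sum_j\big(\bar a(B_j)+(1-\lambda)\hat a(B_j)-V\big)_+\Big\}.
$$
The minimum is attained at 0, at 1, or at a breakpoint determined by a single pattern. So at most $(m+1)^d+2$ values of $\lambda$ suffice for all packings simultaneously.

For each of these values, minimizing over packings is a nominal problem with sizes $\bar a+(1-\lambda)\hat a$. It is solved in polynomial time by dynamic programming over the number of bins used and the vector of items packed. The best result, counting the term $c\lambda\Omega$, minimizes the number of nonempty bins plus $c\Phi'$. Its true cost therefore exceeds the optimum by at most $cV$. ∎
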